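\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Xin}{\bs{X}^{\mathrm{in}}}
\newcommand{\Xgt}{\bs{X}^{\mathrm{gt}}}
\newcommand{\pobs}{p_{\mathrm{obs}}}
\newcommand{\pset}{p_{\mathrm{set}}}
\newcommand{\ptrue}{p_{\mathrm{true}}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Joint Object Matching via Convex Relaxation:\\ A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint object matching asks for a consistent family of maps among $n$ objects, each showing part of a universe of $m$ elements, given unreliable maps between some of the pairs. Chen, Guibas and Huang proved that a semidefinite program called MatchLift returns the true maps exactly, even if nearly all of its inputs are random outliers. Their proof assembles a dual certificate from several components, one of them built iteratively, and is spread over eight lemmas.

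This paper proves their theorem in about two pages. We add two explicit matrices to the cost matrix of MatchLift, neither of which favors the ground truth over any competitor. The resulting matrix is positive on every correct correspondence and negative on every incorrect one, which gives optimality and uniqueness at once. The only probabilistic tool is the matrix Bernstein inequality. The argument also yields more than the original theorem: a non-corruption rate of $100\sqrt{\log(mn)/(n\pobs\pset)}$ suffices, where $\pobs$ and $\pset$ are the rates at which pairs are observed and elements are visible.
\end{abstract}

\section{Introduction}

Correspondences among many images or shapes are needed in tasks ranging from 3D reconstruction to the reassembly of broken objects. They are usually estimated one pair at a time, and the estimates are often wrong. Joint matching corrects them by exploiting the fact that the true maps must agree with one another.

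A basic guarantee for this task is due to Chen, Guibas and Huang \cite{CGH}. Their convex program, MatchLift, recovers the ground truth in the presence of three simultaneous difficulties.
\begin{enumerate}
\item \textbf{Dense Errors:} The fraction $\ptrue$ of correct input maps may tend to zero as $n$ grows.
\item \textbf{Partial Similarity:} Each object shows only a fraction $\pset$ of the universe.
\item \textbf{Missing Maps:} Only a fraction $\pobs$ of the pairs of objects is compared.
\end{enumerate}
These features make the original analysis long. The entries of an input map are dependent, the clusters of corresponding points have unequal sizes, and the certificate in \cite{CGH} tracks which objects contain each pair of elements. Our aim is a proof that covers all three difficulties and can be checked in one sitting.

\subsection{Contributions}

The algorithm and the model are those of \cite{CGH}. We contribute the following.
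\begin{enumerate}
\item \textbf{Proof:} We reduce exact recovery to checking the signs of the entries of one explicit matrix. The check needs only the cluster sizes, the operator norm of the noise, and the sums of the noise between a point and a cluster. One lemma controls all three, and it also shows that $m$ is estimated correctly. No result of \cite{CGH} is assumed.
\item \textbf{Guarantee:} The sufficient non-corruption rate improves from order $\log^{2}(mn)/(\sqrt{n\pobs}\,\pset^{2})$ to order $\sqrt{\log(mn)/(n\pobs\pset)}$. All constants are explicit, and the original theorem follows with its entire range of regularization parameters.
\end{enumerate}

\subsection{Prior Art}

\begin{itemize}
\item \textbf{Object Matching.} Semidefinite relaxation for consistent maps was introduced by Huang and Guibas \cite{HG}, and extended to partial similarity and dense errors in \cite{CGH}, which is the closest work. We know of no other proof of its main theorem. Later guarantees concern other algorithms. For fully similar and fully observed objects, Ling \cite{Ling} showed that a spectral method succeeds when $\ptrue$ is of order $\sqrt{\log(mn)/n}$, and De Rosa and Khajavirad \cite{DK} analyzed a linear program at constant corruption rates. Huroyan and Lerman \cite{HL} studied projected power iterations, including partial permutations with a common support.
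\item \textbf{Graph Clustering.} Our treatment of the noise comes from the literature on planted partitions, in particular Chen, Sanghavi and Xu \cite{CSX} and Chen and Xu \cite{CX}; see \cite{LCX} for a survey. There, the part of the noise orthogonal to the cluster indicators is bounded in operator norm, and the remaining part is bounded entrywise. After an affine change of variables, MatchLift is also close to the Frieze--Jerrum type relaxation that Perry and Wein \cite{PW} analyzed for a fixed number of unequal communities. The theorems of \cite{CSX,CX,PW} assume independent edges, so they do not cover random maps.
\end{itemize}
We also keep one idea from \cite{CGH}: testing the lifted constraint against the vector of reciprocal cluster sizes. The observation of this paper is that these two ideas together make the rest of the original construction unnecessary.

\subsection{Organization}

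Sections \ref{sec:setup} and \ref{sec:method} recall the problem and the algorithm. Section \ref{sec:theory} states the guarantees, deduces the theorems of \cite{CGH}, and compares the two proofs. Section \ref{sec:conclusions} concludes. The appendices contain the proofs of Theorems \ref{thm:m} and \ref{thm:main}.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

\subsection{Input and Output}

There are $n\geq2$ objects $\mathcal{S}_{1},\dots,\mathcal{S}_{n}\subseteq[m]:=\{1,\dots,m\}$. Put $m_{i}:=|\mathcal{S}_{i}|$ and $N:=\sum_{i}m_{i}$. A \emph{point} is a pair $u=(i,s)$ with $s\in\mathcal{S}_{i}$. Its \emph{label} $s(u):=s$ is hidden from the algorithm. The points with label $s$ form a \emph{cluster}, whose size is denoted by $n_{s}$. A \emph{partial map matrix} is a 0-1 matrix with at most one 1 in each row and each column.
\begin{itemize}
\item \textbf{Input.} A graph $\mathcal{G}$ on $[n]$ and, for each edge $\{i,j\}$, an $m_{i}\times m_{j}$ partial map matrix $\Xin_{ij}=(\Xin_{ji})^{\top}$.
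\item \textbf{Output.} A decision, for every two points, on whether their labels agree.
\end{itemize}

\subsection{Matrix Form}

We collect the inputs in a symmetric $N\times N$ block matrix $\Xin$, with $\Xin_{ii}=\bs{I}$ and with zero blocks for unobserved pairs. Define $\bs{Y}\in\{0,1\}^{N\times m}$ by $\bs{Y}(u,s)=1$ if and only if $s(u)=s$. The ground truth is $\Xgt:=\bs{Y}\bs{Y}^{\top}$, so that $\Xgt(u,v)$ is 1 if $s(u)=s(v)$ and 0 otherwise.

Throughout, $\bs{X}_{ij}$ is a block and $\bs{X}(u,v)$ is an entry. We write $\bs{J}=\one\one^{\top}$ for the $N\times N$ all-ones matrix, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\infty}$ for the largest absolute value of an entry. Logarithms are natural.

\section{Methodology}\label{sec:method}

The procedure of \cite{CGH} has two steps.
\begin{itemize}
\item \textbf{Step I: Estimating $m$.} Let $d_{\min}$ be the minimum degree of $\mathcal{G}$. At each vertex of degree above $2d_{\min}$, keep $2d_{\min}$ random incident edges and erase the blocks of the others. If $\theta_{1}\geq\dots\geq\theta_{N}$ are the eigenvalues of this trimmed copy of $\Xin$, return
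\[
\hat{m}:=\mathop{\arg\max}_{M\leq k<N}\,(\theta_{k}-\theta_{k+1}),\qquad M:=\max\{2,m_{1},\dots,m_{n}\}.
\]
\item \textbf{Step II: Map Recovery.} Given $m$ and a regularization parameter $\lambda$, solve the following program over symmetric matrices $\bs{X}$:
\begin{align*}
(\text{MatchLift})\qquad\text{maximize}\quad & \langle\Xin-\lambda\bs{J},\bs{X}\rangle\\
\text{subject to}\quad & \bs{X}_{ii}=\bs{I}\ \ (1\leq i\leq n),\qquad\bs{X}\geq\zero,\qquad\begin{bmatrix}m & \one^{\top}\\ \one & \bs{X}\end{bmatrix}\succeq\zero.
\end{align*}
\end{itemize}
By the Schur complement criterion, the last constraint is equivalent to
\begin{equation}\label{eq:schur}
\bs{X}\succeq\tfrac{1}{m}\bs{J}.
\end{equation}
The ground truth is feasible, because $\bs{Y}\one=\one$ gives $\Xgt-\frac{1}{m}\bs{J}=\bs{Y}(\bs{I}_{m}-\frac{1}{m}\one\one^{\top})\bs{Y}^{\top}\succeq\zero$.

\section{Theoretical Guarantees: Exact Recovery}\label{sec:theory}

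\subsection{Randomized Model}

We use the model of \cite[Section 4.1]{CGH}, with parameters $\pset,\pobs,\ptrue\in(0,1]$.
\begin{itemize}
\item The events $s\in\mathcal{S}_{i}$, for $s\in[m]$ and $i\in[n]$, are independent and have probability $\pset$.
\item Given the sets, the pairs $i<j$ are treated independently. A pair is an edge of $\mathcal{G}$ with probability $\pobs$.
\item An edge carries the true block $\Xgt_{ij}$ with probability $\ptrue$. Otherwise it carries an \emph{outlier}, that is, a random partial map matrix with mean $\frac{1}{m}\one\one^{\top}$.
\end{itemize}
The outliers need not be identically distributed, and nothing is assumed about the dependence among the entries of one outlier.

\subsection{Main Theorem: Near-Optimal Matching}

Both steps succeed under the single condition
\begin{equation}\label{eq:cond}
\ptrue\geq100\sqrt{\frac{\log(mn)}{n\pobs\pset}}.
\end{equation}

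\begin{theorem}[\textbf{Estimation of $m$}]\label{thm:m}
If $m\geq2$ and \eqref{eq:cond} holds, then $\hat{m}=m$ with probability exceeding $1-(mn)^{-5}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:m}.\end{proof}

The restriction $m\geq2$ is implicit in \cite{CGH}, since Step I never returns a smaller value.

\begin{theorem}[\textbf{Exact Matching}]\label{thm:main}
Suppose that \eqref{eq:cond} holds. With probability exceeding $1-(mn)^{-5}$, the matrix $\Xgt$ is the unique solution of MatchLift simultaneously for all $\lambda$ satisfying
\begin{equation}\label{eq:lambda}
\frac{\pobs}{m}+30\sqrt{\frac{\pobs\log(mn)}{n\pset}}\ \leq\ \lambda\ \leq\ \frac{\pobs\ptrue}{60}\sqrt{\frac{n\pset}{\log(mn)}}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

These statements contain Theorems 1 and 2 of \cite{CGH}, with explicit values for the constants.

\begin{corollary}[\textbf{The Theorems of Chen, Guibas and Huang}]\label{cor}
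Each of the following holds with probability exceeding $1-(mn)^{-5}$.
\begin{enumerate}
\item[(i)] If $m\geq2$ and $\ptrue\geq100\log^{2}(mn)/(\sqrt{n\pobs}\,\pset)$, then $\hat{m}=m$.
\item[(ii)] If $\ptrue>100\log^{2}(mn)/(\sqrt{n\pobs}\,\pset^{2})$, then $\Xgt$ is the unique solution of MatchLift whenever
\begin{equation}\label{eq:old}
30\left(\frac{\pobs}{m}+\sqrt{\frac{\pobs\log(mn)}{n\pset^{3}}}\right)\leq\lambda\leq\frac{\sqrt{\pobs\log(mn)}}{\pset}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
As $\ptrue\leq1$, either hypothesis forces $\sqrt{n}\geq100\log^{2}2$. Hence $\log(mn)\geq1$, and \eqref{eq:cond} follows. The lower endpoint of \eqref{eq:lambda} is at most that of \eqref{eq:old}. In case (ii), the upper endpoint of \eqref{eq:lambda} exceeds $\sqrt{\pobs}\,(\log(mn)/\pset)^{3/2}$, which is at least that of \eqref{eq:old}.
\end{proof}

We note three consequences of Theorem \ref{thm:main}.
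\begin{enumerate}
\item \textbf{Dense Errors and Partial Similarity.} For $\pobs=\pset=1$, MatchLift attains the order $\sqrt{\log(mn)/n}$ known for the spectral method \cite{Ling}. Partial similarity costs a factor $\pset^{-1/2}$, in place of $\pset^{-2}$.
\item \textbf{Input Complexity.} For constant $\ptrue$, it is enough that $n\pset\pobs$ be a large multiple of $\log(mn)$. If $m$ is polynomial in $n$ and $\pset$ is constant, this is within a constant factor of the connectivity threshold of $\mathcal{G}$.
\item \textbf{Choice of $\lambda$.} If $m\geq2$ and \eqref{eq:cond} holds, then the range \eqref{eq:lambda} contains $[\pobs,\sqrt{\pobs}]$. Choosing $\lambda$ therefore requires no knowledge of $\ptrue$ or $\pset$.
\end{enumerate}

\subsection{Comparison with Prior Approaches}

\begin{itemize}
\item \textbf{The Original Certificate.} In \cite{CGH}, complementary slackness prescribes the certificate exactly on all correct correspondences. The certificate consequently contains the Laplacians of random graphs, and its positive semidefiniteness is deduced from their algebraic connectivity. Its kernel is arranged by spreading each false correspondence over the objects that contain both labels. This correction then needs operator norm and entrywise estimates of its own.

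We use the bound $\bs{X}(u,v)\leq1$, which the constraints already imply, to replace the prescribed values by sign conditions. This leaves room for the formula \eqref{eq:cert}, in which both the kernel and positive semidefiniteness are evident. The iterative construction, the connectivity estimate and the counts for pairs of labels all disappear. So does the moment method, because a matching matrix has a diagonal square and the Bernstein inequality, which \cite{CGH} also uses, then applies directly to the input.
\item \textbf{Planted Partitions.} The argument of \cite{CX} concerns clusters of equal, known size. It uses a constraint on the sum of the entries of $\bs{X}$ and a subgradient of the nuclear norm. MatchLift has no such constraint, and a single quadratic form takes its place. No subgradient or duality theorem is needed below.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

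The exactness of MatchLift comes down to averaging. Positive semidefiniteness lets us replace the noise by its averages over clusters, at a cost set by its operator norm. The lifted constraint cancels any excess in the regularizer. After these two steps every entry of the cost matrix has the correct sign.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first state the required concentration bounds. The rest of the proof is deterministic.

\subsection{Preliminaries and Notation}

Set
\[
L:=\log(mn),\qquad K:=n\pset,\qquad\mu:=\pobs\ptrue,\qquad\nu:=\frac{\pobs(1-\ptrue)}{m},
\]
and introduce the error levels
\[
\varepsilon:=\sqrt{L/K},\qquad\tau:=7\varepsilon K\sqrt{\pobs},\qquad\delta:=30\varepsilon\sqrt{\pobs}.
\]
Condition \eqref{eq:cond} reads $\mu\geq100\varepsilon\sqrt{\pobs}$. Since $\mu\leq\pobs\leq1$, it implies
\begin{equation}\label{eq:numbers}
\pobs K\geq10^{4}L,\qquad\varepsilon\leq0.01,\qquad\delta\leq0.3\mu.
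\end{equation}
The range \eqref{eq:lambda} implies
\begin{equation}\label{eq:lambda2}
\nu+\delta\leq\lambda\leq\frac{\mu}{60\varepsilon}.
\end{equation}
Let $\bs{W}:=\Xin-\E[\Xin\mid\mathcal{S}_{1},\dots,\mathcal{S}_{n}]$ be the noise. It is symmetric, its diagonal blocks vanish, and by the model
\begin{equation}\label{eq:model}
\Xin=\mu\Xgt+\nu\bs{J}+\bs{W}\qquad\text{outside the diagonal blocks.}
\end{equation}

\begin{lemma}\label{lem}
Under \eqref{eq:cond}, the following hold together with probability exceeding $1-(mn)^{-5}$:
\begin{enumerate}
\item[(a)] $|n_{s}-K|\leq6\varepsilon K$ for every $s\in[m]$, and in particular $0.94K\leq n_{s}\leq1.06K$;
\item[(b)] $\|\bs{W}\|\leq\tau$ and $\|\bs{W}\bs{Y}\|_{\infty}\leq\tau$;
\item[(c)] no degree of $\mathcal{G}$ exceeds $2d_{\min}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:lem}.\end{proof}

From now on we assume (a) and (b). Part (c) serves only Theorem \ref{thm:m}.

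\subsection{Construction of the Certificates}

Let $\bs{P}:=\bs{Y}\Diag(1/n_{1},\dots,1/n_{m})\bs{Y}^{\top}$ be the orthogonal projection that averages a vector over each cluster, and let $n_{\min}:=\min_{s}n_{s}$. Define a matrix $\bs{S}$ and a vector $\bs{d}\in\mathbb{R}^{N}$ by
\begin{equation}\label{eq:cert}
\bs{S}:=(\bs{I}-\bs{P})(\tau\bs{I}-\bs{W})(\bs{I}-\bs{P}),\qquad\bs{d}(u):=\frac{n_{\min}}{n_{s(u)}}.
\end{equation}

The matrix $\bs{S}$ nearly cancels the noise. Expanding its definition gives
\begin{equation}\label{eq:R}
\bs{W}+\bs{S}=\tau\bs{I}+\bs{R},\qquad\bs{R}:=\bs{W}\bs{P}+\bs{P}\bs{W}-\bs{P}\bs{W}\bs{P}-\tau\bs{P}.
\end{equation}
The entry $(\bs{W}\bs{P})(u,v)=(\bs{W}\bs{Y})(u,s(v))/n_{s(v)}$ has absolute value at most $\tau/n_{\min}$. The same bound holds for the transpose $\bs{P}\bs{W}$, for $\bs{P}\bs{W}\bs{P}$, whose entries are averages of entries of $\bs{W}\bs{P}$, and for $\tau\bs{P}$. Hence
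\begin{equation}\label{eq:Rbound}
\|\bs{R}\|_{\infty}\leq\frac{4\tau}{0.94K}<\delta.
\end{equation}

The matrix $\bs{d}\bs{d}^{\top}$ is close to $\bs{J}$. By (a) we have $1\geq\bs{d}(u)\geq\frac{1-6\varepsilon}{1+6\varepsilon}\geq1-12\varepsilon$, so
\begin{equation}\label{eq:dbound}
0\leq1-\bs{d}(u)\bs{d}(v)\leq24\varepsilon\qquad\text{for all }u,v.
\end{equation}

\subsection{Optimality and Uniqueness}

Let $\bs{X}\neq\Xgt$ be feasible, and put $\bs{H}:=\bs{X}-\Xgt$. We must show that $\langle\Xin-\lambda\bs{J},\bs{H}\rangle<0$.

The diagonal blocks of $\bs{H}$ vanish. The matrix $\bs{X}$ is nonnegative and positive semidefinite with unit diagonal, so its entries lie in $[0,1]$. Therefore
\begin{equation}\label{eq:signs}
\bs{H}(u,v)\leq0\ \text{ if }s(u)=s(v),\qquad\bs{H}(u,v)\geq0\ \text{ if }s(u)\neq s(v).
\end{equation}

Neither certificate favors the ground truth:
\begin{equation}\label{eq:free}
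\langle\bs{S},\bs{H}\rangle\geq0,\qquad\langle\bs{d}\bs{d}^{\top},\bs{H}\rangle\geq0.
\end{equation}
Indeed, $\bs{S}\succeq\zero$ because $\|\bs{W}\|\leq\tau$, and $\bs{S}\bs{Y}=\zero$ because $\bs{P}\bs{Y}=\bs{Y}$. Thus $\langle\bs{S},\bs{H}\rangle=\langle\bs{S},\bs{X}\rangle\geq0$. Next, $\bs{d}$ sums to $n_{\min}$ over each of the $m$ clusters, so \eqref{eq:schur} gives
\[
\bs{d}^{\top}\bs{X}\bs{d}\geq\tfrac{1}{m}(\one^{\top}\bs{d})^{2}=mn_{\min}^{2}=\bs{d}^{\top}\Xgt\bs{d}.
\]

Now take $\alpha:=\lambda-\nu-\delta$, which lies in $[0,\lambda]$ by \eqref{eq:lambda2}. We apply \eqref{eq:free}, then substitute \eqref{eq:model} and \eqref{eq:R}. Terms supported on the diagonal blocks contribute nothing, so
\[
\langle\Xin-\lambda\bs{J},\bs{H}\rangle\leq\langle\Xin-\lambda\bs{J}+\bs{S}+\alpha\bs{d}\bs{d}^{\top},\bs{H}\rangle=\langle\bs{C},\bs{H}\rangle,
\]
where
\[
\bs{C}:=\mu\Xgt-\delta\bs{J}+\bs{R}-\alpha(\bs{J}-\bs{d}\bs{d}^{\top}).
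\]
By \eqref{eq:Rbound} and \eqref{eq:dbound}, followed by \eqref{eq:numbers} and \eqref{eq:lambda2},
\begin{align*}
\bs{C}(u,v) & >\mu-2\delta-24\varepsilon\lambda\geq\mu-0.6\mu-0.4\mu=0 &  & \text{if }s(u)=s(v),\\
\bs{C}(u,v) & <-\delta+\delta=0 &  & \text{if }s(u)\neq s(v).
\end{align*}
These signs are strict and opposite to those in \eqref{eq:signs}. As $\bs{H}\neq\zero$, we conclude that $\langle\bs{C},\bs{H}\rangle<0$. The event in Lemma \ref{lem} does not involve $\lambda$, so the conclusion holds for all $\lambda$ in \eqref{eq:lambda} at once. \qed

\section{Proof of Theorem \ref{thm:m}}\label{app:m}

Assume the conclusions of Lemma \ref{lem}. By (c), nothing is trimmed. The matrix
\[
\bs{A}:=\mu\Xgt+\nu\bs{J}=\bs{Y}(\mu\bs{I}_{m}+\nu\one\one^{\top})\bs{Y}^{\top}
\]
is positive semidefinite of rank $m$. The nonzero eigenvalues of $\mu\Xgt$ are the numbers $\mu n_{s}$, and $\nu\bs{J}$ is positive semidefinite of rank at most one. By interlacing, the second through $m$th largest eigenvalues of $\bs{A}$ lie in $[0.94\mu K,1.06\mu K]$.

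By \eqref{eq:model}, $\Xin-\bs{A}-\bs{W}$ is block diagonal with blocks $(1-\mu)\bs{I}-\nu\one\one^{\top}$. These have norm at most 1, since $\mu+m\nu=\pobs\leq1$. Moreover, $\mu\geq100\varepsilon\sqrt{\pobs}$ gives $\tau\leq0.07\mu K$ and $\mu K\geq100\sqrt{\pobs KL}\geq10^{4}L>100$. Hence $\|\Xin-\bs{A}\|\leq\tau+1\leq0.08\mu K$, and Weyl's inequality yields
\[
0.86\mu K\leq\theta_{k}\leq1.14\mu K\quad(2\leq k\leq m),\qquad|\theta_{k}|\leq0.08\mu K\quad(k>m).
\]
The gap $\theta_{k}-\theta_{k+1}$ is thus at least $0.78\mu K$ for $k=m$, and at most $0.28\mu K$ for every other $k\geq2$. Since $2\leq M\leq m<N$, we obtain $\hat{m}=m$. \qed

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\begin{fact}[{Matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}}]
Let $\bs{Z}_{k}$ be finitely many independent symmetric $D\times D$ random matrices with $\E\bs{Z}_{k}=\zero$, $\lambda_{\max}(\bs{Z}_{k})\leq r$ almost surely, and $\|\sum_{k}\E\bs{Z}_{k}^{2}\|\leq V$. Then, for every $t>0$,
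\[
\PP\Big(\lambda_{\max}\Big(\sum_{k}\bs{Z}_{k}\Big)\geq t\Big)\leq D\exp\Big(-\frac{t^{2}/2}{V+rt/3}\Big).
\]
\end{fact}

We use it in one form only. Suppose that $\bs{B}_{k}$ are independent symmetric $D\times D$ matrices with $\|\bs{B}_{k}\|\leq1$ and $\|\sum_{k}\E\bs{B}_{k}^{2}\|\leq V$, where $V\geq16L$. Then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_{k}(\bs{B}_{k}-\E\bs{B}_{k})\Big\|\geq6\sqrt{VL}\Big)\leq2D(mn)^{-9}.
\end{equation}
To see this, take $\bs{Z}_{k}=\pm(\bs{B}_{k}-\E\bs{B}_{k})$, $r=2$ and $t=6\sqrt{VL}$, and note that $\E\bs{Z}_{k}^{2}\preceq\E\bs{B}_{k}^{2}$ and $rt/3\leq V$. With $D=1$, the bound covers any sum of independent 0-1 variables whose total mean is at most $V$. In each use below, $V\geq16L$ by \eqref{eq:numbers}.

\medskip\noindent(a) Each $n_{s}$ is binomial with mean $K$. Apply \eqref{eq:bern} with $V=K$, noting that $\sqrt{KL}=\varepsilon K$.

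\medskip\noindent(b) Condition on any sets $\mathcal{S}_{1},\dots,\mathcal{S}_{n}$ satisfying (a). For $i<j$, let $\bs{B}^{ij}$ be the $N\times N$ matrix that agrees with $\Xin$ on the blocks $(i,j)$ and $(j,i)$ and vanishes elsewhere. These matrices are independent, and $\bs{W}=\sum_{i<j}(\bs{B}^{ij}-\E\bs{B}^{ij})$. By \eqref{eq:model}, the expected number of input correspondences at a point $u$ is
\begin{equation}\label{eq:degree}
\sum_{i<j}\E(\bs{B}^{ij}\one)(u)\leq\mu n_{s(u)}+\nu N\leq1.06K(\mu+m\nu)=1.06\pobs K=:V.
\end{equation}
Each $\bs{B}^{ij}$ is the adjacency matrix of a matching, so
\[
\|\bs{B}^{ij}\|\leq1\qquad\text{and}\qquad(\bs{B}^{ij})^{2}=\Diag(\bs{B}^{ij}\one).
\]
Thus $\|\sum_{i<j}\E(\bs{B}^{ij})^{2}\|\leq V$ by \eqref{eq:degree}, and \eqref{eq:bern} applies to $\bs{W}$ with $D=N\leq mn$.

For fixed $u$ and $s$, the numbers $(\bs{B}^{ij}\bs{Y})(u,s)$ are independent 0-1 variables. Each is at most $(\bs{B}^{ij}\one)(u)$, so their total mean is at most $V$. Hence \eqref{eq:bern} applies with $D=1$ to each of the $Nm\leq m^{2}n$ entries of $\bs{W}\bs{Y}$. In both cases the resulting bound is $6\sqrt{VL}\leq7\sqrt{\pobs KL}=\tau$.

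\medskip\noindent(c) Each degree of $\mathcal{G}$ is binomial with mean $V:=(n-1)\pobs\geq5000L$. Applying \eqref{eq:bern} places it within $6\sqrt{VL}<V/3$ of $V$. Any two degrees then differ by a factor less than 2.

\medskip
The total failure probability is at most
\[
2(m+mn+m^{2}n+n)(mn)^{-9}\leq8(mn)^{-7}<(mn)^{-5},
\]
where the last step uses $n\geq10^{4}L>3$. \qed

\end{document}
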